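# Width- and Memory-Free Limits on Post-Launch Learning under a Euclidean Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** Zhou et al. (2026) prove a horizon-uniform error bound for a recursive generative forecaster of product life-cycles whose stability margin $\kappa=L_PL_x/(1-\rho)$ is below one. We ask how much such a forecaster can learn from a product's own sales when its width and its memory length $1/(1-\rho)$ are unlimited.

**Methodology/results:** Fix the pre-launch context, let outcomes be bounded, and let the margin be at most one in the Euclidean norm on a state set closed under all outcomes. Then $q$ randomly sampled observations determine the predictive marginals at all horizons to root-mean-square Wasserstein error $O(\kappa q^{-1/3})$. The error is $O(\kappa q^{-1/2})$ when the stability inequality holds on a convex set, as it does under Zhou et al.'s test for gated recurrent units (GRUs). Both exponents are sharp for our sampling scheme, the first for high-dimensional outcomes. For scalar outcomes, a forecaster that passes the test extracts $O(\kappa^2/\delta^2)$ bits from the prefix at resolution $\delta$, and a GRU attains this order. In the $\ell_1$ norm, the number of bits can instead grow linearly with memory.

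**Managerial implications:** A larger network or a richer diffusion head cannot recover the information that a Euclidean margin discards. Certifying stability in another norm can.

## 1. Introduction

A cold-start forecaster must produce a life-cycle distribution before launch and revise it as sales arrive. The Conditional Diffusion Life-cycle Forecaster (CDLF) of Zhou et al. (2026) does both with one recursion. A recurrent state absorbs each observation, and a diffusion head samples the next outcome from that state.

Their Theorem 1 shows that errors do not accumulate along this recursion if $\kappa=L_PL_x/(1-\rho)<1$. Here $\rho$ is the contraction factor of the state, $L_x$ is its sensitivity to an observation, and $L_P$ is the sensitivity of the head. Their Appendix F turns the condition into a spectral-norm test for a GRU.

### 1.1. From error guarantees to the cost of the guarantee

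The theorem compares a trained model with the best model in its class, so its value depends on what the class contains. Zhou et al. distinguish CDLF from methods that select among finitely many life-cycle patterns. In their Appendix E they also suggest that a strong head compensates for a tightly regularized recurrence.

The familiar objection to contractive models is that they forget. That objection is easy to answer here, because one can send $\rho$ to one and shrink $L_x$ in proportion while $\kappa$ stays fixed. The width is also unrestricted. This leads to our question: *at a fixed stability margin, can a wider forecaster with a longer memory learn more from the observed prefix?*

### 1.2. A sampling principle for stable forecasters

In the Euclidean norm, and under the conditions stated in the abstract, there is a ceiling that depends on neither width nor memory. We prove it by showing that the forecaster can be *polled*. Its forecasts can be reproduced from a bounded number of randomly chosen observations, much as a population average can be estimated from a sample whose size does not depend on the population.

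Theorem 1 gives the polling error. Theorem 2 converts it into a bound on the number of distinguishable forecasts for scalar outcomes. At a given context, forecast origin and resolution, a forecaster that passes the spectral test behaves like a finite library whose size is bounded in terms of $\kappa/\delta$ alone.

Two constructions show how far these bounds can be improved. The first is a GRU that attains the order of the bounds in the convex case and escapes the ceiling when certified in $\ell_1$. The second shows that the slower polling rate really occurs without convexity.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the upper bounds, Section 5 describes the constructions, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

Three lines of research bear on the question.

### 2.1. Stability and Forgetting

Contraction implies fading memory (Boyd and Chua 1985). Miller and Hardt (2019) approximate a stable recurrent model by a function of its most recent inputs, of which at least order $1/(1-\rho)$ are kept. Song (2026) derives a width-independent floor on forecasting risk from the contraction factor and the derivative bounds, and the floor vanishes as $\rho\to1$. These are the closest earlier limits on nonlinear stable forecasters. Both weaken as memory grows, whereas ours are uniform in $\rho$.

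### 2.2. Memory Capacity and Reachable Sets

Dambre et al. (2012) bound the processing capacity of a dynamical system by its number of state variables. Ganguli et al. (2008) obtain a size-independent Fisher memory for normal linear networks. Zuyev et al. (2024) estimate Kolmogorov widths of reachable sets of bilinear systems, and Pan et al. (2024) study the entropy of classes of systems. Feng and Meng (2026) count the states needed to predict or generate a given source. We bound the entropy of the forecasts of one arbitrary nonlinear system, using only its margin.

Non-Euclidean stability tests are well established (Bonassi et al. 2021, Davydov et al. 2021). What we add is their effect on capacity.

### 2.3. Sampling and Conditioning Arguments

Our proof in the convex case combines Maurey's empirical method (Pisier 1981) with the usual variance recursion of projected stochastic approximation. Campbell (2019) uses related sampling for Hamiltonian dynamics. For a linear recursion, the quadratic entropy bound follows from classical covering estimates and is not new.

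Without convexity, the sampled iterates leave the set on which stability is known. Kirszbraun's theorem extends each transition map, but the extensions need not remain close to one another (see Ciosmak 2021). We use conditional variance as a potential, as in correlation rounding (Barak et al. 2011), together with a reference trajectory that stays in the state set. The lower bounds draw on the poor Euclidean embeddability of the Hamming cube (Enflo 1969) and on secret sharing (Shamir 1979).

## 3. Problem Formulation

Fix the static descriptors and the reference products. Outcomes lie in a compact set $\mathcal O\subset\mathbb R^D$ of diameter at most one. The *scalar case* is $\mathcal O=[0,1]$. A forecaster consists of a Borel state set $\mathcal H\subset\mathbb R^m$, an initial state $h_0$, a transition $f:\mathcal H\times\mathcal O\to\mathcal H$, and a head $p(\cdot\mid h)$ on $\mathcal O$.

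The forecaster reads a prefix $u=x_{1:\tau}$ through $h_t=f(h_{t-1},x_t)$ and reaches a state $h(u)$. It then alternates between sampling from the head and updating the state.

**Assumption 1.** There are $\rho\in(0,1)$ and $L_x,L_P>0$ such that, for all $h,h'\in\mathcal H$ and $x,x'\in\mathcal O$,
$$\|f(h,x)-f(h',x')\|\le\rho\|h-h'\|+L_x\|x-x'\|,\tag{1}$$
$$W_1\big(p(\cdot\mid h),p(\cdot\mid h')\big)\le L_P\|h-h'\|,$$
and $\kappa:=L_PL_x/(1-\rho)\le1$.

Norms are Euclidean unless stated otherwise. These are the two inequalities of Zhou et al.'s Assumption 1, imposed on a single forecaster. We require $\mathcal H$ to be closed under every outcome, so that any prefix can be processed. Their reachable set is closed under the outcomes in the support of the head, which is the same requirement when that support is $\mathcal O$.

**Assumption 2.** The transition extends to a map $\mathcal K\times\mathcal O\to\mathbb R^m$ satisfying (1), for some closed convex $\mathcal K\supset\mathcal H$.

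The GRU test of Zhou et al. bounds Jacobians on a convex superset of the reachable states, so it supplies Assumption 2.

Let $F_j(u)$ be the law of the outcome generated $j$ periods after the prefix $u$. For prefixes of equal length, define the *forecast distance*
$$d(u,u')=\sup_{j\ge1}W_1\big(F_j(u),F_j(u')\big).$$
The *capacity* $\operatorname{Cap}(\delta)$ is the supremum of $\log_2N$ over all sets of $N$ equal-length prefixes with pairwise forecast distance at least $\delta$. A maximal set of this kind is a library: every forecast from the same origin lies within $\delta$ of the forecast of one of its members.

## 4. Methodology

### 4.1. Polling the Prefix

Fix a budget $q>0$ and put
$$\pi_t=q(1-\rho)\rho^{\tau-t},\qquad M=\lceil q\rceil .$$
Each period $t\le\tau$ has $M$ slots. Independently, each slot asks a question with probability $\pi_t/M$, so at most $q$ questions are asked on average. A poll uses one of two kinds of question.

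- A *reading* returns $x_t$.
- A *threshold question*, available in the scalar case, draws $S$ uniformly from $[0,1]$ and returns $\mathbf 1\{x_t>S\}$.

The record $\mathcal R$ lists the questions and their answers. The poll depends on the forecaster only through $\rho$.

Let $X$ be a random prefix with any distribution. Let $X'$ be a fresh draw from its conditional law given $\mathcal R$. The *polling error* is
$$\mathcal E(q)=\big(\mathbb E\,d(X,X')^2\big)^{1/2}.$$
It is the error made by discarding the prefix and running the forecaster on a history imputed from the answers.

### 4.2. Theoretical Analysis

**Theorem 1 (Polling Bound).** *For every prefix length, every prefix distribution and either kind of question, Assumption 1 implies*
$$\mathcal E(q)^2\le12\,\kappa^2q^{-2/3}.$$
*Assumptions 1 and 2 together imply*
$$\mathcal E(q)^2\le2\,\kappa^2q^{-1}.$$

Under Assumption 2, the proof gives an explicit estimator of the state that works for every fixed prefix. A threshold question reveals at most one bit, so Theorem 1 also limits capacity.

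**Theorem 2 (Capacity Bound).** *In the scalar case, Assumption 1 implies*
$$\operatorname{Cap}(\delta)\le236(\kappa/\delta)^3+2 .$$
*Assumptions 1 and 2 together imply*
$$\operatorname{Cap}(\delta)\le8(\kappa/\delta)^2+2 .$$

For comparison, consider what forgetting alone gives. Put $n=1/(1-\rho)$. In any state norm, Lemma 1 below yields
$$d(u,u')\le\kappa(1-\rho)\sum_{j\ge0}\rho^j|x_{\tau-j}-x'_{\tau-j}|.$$
For $\delta\le\kappa$, quantizing the last $\lceil n\ln(2\kappa/\delta)\rceil$ observations into cells of width at most $\delta/(3\kappa)$ shows that
$$\operatorname{Cap}(\delta)\le\lceil n\ln(2\kappa/\delta)\rceil\,\log_2\lceil3\kappa/\delta\rceil.\tag{2}$$
Theorem 2 removes $n$ from this bound.

## 5. Constructed Studies

### 5.1. Study 1: A GRU that Replays a Library

A forecaster *replays* a list of prefixes and continuations if, after each listed prefix, it generates the assigned continuation with probability one.

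**Theorem 3 (Replay).** *Let $k$ divide $\tau$, and let $0<\delta\le1/4$. There are at least $2^{k/6}$ binary prefixes of length $\tau$ with the following property. Any assignment of continuations in $[0,\delta]^\tau$ to these prefixes is replayed by a GRU forecaster of width $k+1$ and memory $1/(1-\rho)\le5\tau$. The forecaster can be chosen to satisfy either of the following:*

1. *The spectral-norm bounds of Zhou et al. certify a margin of at most $33\,\delta\sqrt k$.*
2. *Its margin in the $\ell_1$ state norm is at most $65\,\delta$.*

Assign to each prefix $u$ the continuation $\delta u$, so that distinct prefixes have forecast distance at least $\delta$. If $33\delta\le\kappa\le1$, part 1 gives a forecaster with margin at most $\kappa$ and
$$\operatorname{Cap}(\delta)\ge\tfrac16\big\lfloor(\kappa/33\delta)^2\big\rfloor .$$
The quadratic law in Theorem 2 is therefore sharp.

So is the rate $q^{-1/2}$ in Theorem 1. For an integer $q\ge1$, take $k=12q+18$ and $\delta=\kappa/(33\sqrt k)$. Implication (7) in Appendix A then forces $\mathcal E(q)\ge\delta/\sqrt2\ge\kappa/(256\sqrt q)$ for a uniform prefix from the library.

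Part 2 with $k=\tau$ gives capacity proportional to memory at a fixed margin and resolution. By (2), no norm gives a higher order. The proof of Zhou et al.'s error bound uses only the triangle inequality for the state norm, so their guarantee remains valid in $\ell_1$.

The difference is visible in the continuous ranked probability score, $\operatorname{CRPS}(F,y)=\int(F(s)-\mathbf 1\{y\le s\})^2ds$.

**Corollary 1.** *Let $\tau\ge6$ and $b=\lfloor\tau/6\rfloor$. There is a distribution of life-cycles in $[0,1]^{\tau+b}$ for which the expected CRPS from origin $\tau$, averaged over the last $b$ periods, is:*

- *$1/400$ for the best forecast that ignores the prefix;*
- *$0$ for a GRU forecaster with $\ell_1$ margin at most $0.65$;*
- *at least $1/400-7b^{-1/4}$ for every forecaster satisfying Assumption 1 in the Euclidean norm.*

In this example the prefix determines the future exactly. Yet, as $\tau$ grows, the benefit of observing it tends to zero for the entire Euclidean class, however much training data is available.

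### 5.2. Study 2: Stability without Convexity

The exponent $1/3$ in Theorem 1 might appear to be a loss in the proof. The next result shows that it is attained.

**Theorem 4 (Sharpness of the Cube Root).** *There is an absolute constant $c>0$ such that the following holds for every $\kappa\in(0,1]$ and arbitrarily large $q$. Some forecaster satisfies Assumption 1 with margin $\kappa$ on a finite outcome set, whose dimension depends on $q$, and for some prefix distribution the poll with readings has*
$$\mathcal E(q)\ge c\,\kappa\,q^{-1/3}.$$

The history consists of blocks. Each complete block determines the next, while fewer than half of its symbols reveal nothing about the next. The recursion uses its knowledge of the coming symbol to align its state with the coming input. This alignment can push two states apart, but only when their predictions disagree. At least one prediction is then wrong, and a penalty for wrong predictions pays for the expansion.

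## 6. Concluding Remarks

At a fixed Euclidean margin, the information that a recursive forecaster draws from a product's own history is bounded independently of width and memory. Under the spectral GRU test, its largest value for scalar outcomes has order $(\kappa/\delta)^2$ bits. The bound places no restriction on information supplied through the pre-launch context.

For practice, the norm used to certify stability is a modeling choice with consequences for accuracy. Our examples are synthetic and the constants are large. The results limit what scaling can achieve, and they do not contradict the empirical findings of Zhou et al.

One exponent remains unsettled. For scalar outcomes without Assumption 2, we show only that the largest capacity lies between the orders $(\kappa/\delta)^2$ and $(\kappa/\delta)^3$. Theorem 4 does not close this gap, because it uses high-dimensional outcomes and concerns one particular poll.

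## Appendix A. Proofs of Theorems 1 and 2

For random vectors, write $\operatorname{Cov}(A,B)=\mathbb E\langle A-\mathbb EA,B-\mathbb EB\rangle$ and $\operatorname{Var}A=\operatorname{Cov}(A,A)$.

### A.1. Lemmas for the Proof of Theorem 1

The first lemma passes from states to forecasts. The second describes what one question provides.

**Lemma 1.** *Under Assumption 1, in any state norm, $d(u,u')\le L_P\|h(u)-h(u')\|$.*

*Proof.* If $\varphi$ is 1-Lipschitz on $\mathcal O$, then $h\mapsto\int\varphi(x)\,p(dx\mid h)$ is $L_P$-Lipschitz. If $g$ is $\ell$-Lipschitz on $\mathcal H$, then $h\mapsto\int g(f(h,x))\,p(dx\mid h)$ is $\ell(\rho+L_xL_P)$-Lipschitz. Since $\rho+L_xL_P\le1$, induction on the horizon and Kantorovich duality give the claim. ∎

**Lemma 2.** *Fix $x^\circ\in\mathcal O$, with $x^\circ=0$ in the scalar case. For each $a$-Lipschitz $g:\mathcal O\to\mathbb R^m$, there is a function $\widehat g$ of one question about $x$ and its answer such that $\|\widehat g\|\le a$ and $\mathbb E[\widehat g\mid x]=g(x)-g(x^\circ)$.*

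*Proof.* For a reading, take $g(x)-g(x^\circ)$. For a threshold question, take $\mathbf 1\{x>S\}g'(S)$, with $g'=0$ where the derivative does not exist, and use absolute continuity. ∎

### A.2. Proof of Theorem 1

Put $a=1-\rho$ and rescale the state so that $L_x=a$ and $L_P=\kappa$. Let $\mathcal R_t$ be the record through period $t$, and define
$$V_t=\mathbb E\operatorname{Var}(h_t\mid\mathcal R_t),\qquad V_t^-=\mathbb E\operatorname{Var}(h_t\mid\mathcal R_{t-1}).$$
Lemma 1 gives $\mathcal E(q)^2\le2\kappa^2V_\tau$. Also, $V_t\le\mathbb E\|z-h_t\|^2$ for every $z$ computed from $\mathcal R_t$ and independent randomness. It suffices to prove $V_\tau\le1/q$ under Assumption 2 and $V_\tau\le6q^{-2/3}$ in general.

**The convex case.** Let $z_0=h_0$. Apply Lemma 2 to $g=f(z_{t-1},\cdot)$ and set
$$z_t=\operatorname{Proj}_{\mathcal K}\Big(f(z_{t-1},x^\circ)+\pi_t^{-1}\sum_{\text{questions in period }t}\widehat g\Big).$$
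Given the prefix and $\mathcal R_{t-1}$, the argument of the projection has mean $f(z_{t-1},x_t)$ and variance at most $a^2/\pi_t$. Projection does not increase the distance to $h_t\in\mathcal K$. Hence
$$\mathbb E\|z_t-h_t\|^2\le\rho^2\,\mathbb E\|z_{t-1}-h_{t-1}\|^2+a^2/\pi_t .$$
Iterating gives $V_\tau\le\sum_{j\ge0}\rho^{2j}a/(q\rho^j)=1/q$.

**The general case with $a>q^{-1/3}$.** With readings, let $x_t'=x_t$ if period $t$ is read, and $x_t'=x^\circ$ otherwise. The mean squared error is at most $e^{-\pi_t}\le1/\pi_t$.

With threshold questions, let $x'_t$ be the largest threshold of period $t$ below $x_t$, or zero if there is none. Then $\Pr(x_t-x_t'>y)\le e^{-\pi_ty}$ and $0\le x_t-x_t'\le1$, so the mean squared error is again at most $1/\pi_t$.

Run the recursion on $x'$. By (1) and Minkowski's inequality,
$$\sqrt{V_\tau}\le\sum_{j\ge0}a\rho^j(qa\rho^j)^{-1/2}\le2(qa)^{-1/2}\le2q^{-1/3}.$$

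**The general case with $a\le q^{-1/3}$.** There are three steps.

*Step 1: a reference trajectory in $\mathcal H$.* In each period choose a slot $J_t$ uniformly and independently. Using fresh randomness, draw $x_t'$ from the conditional law of $x_t$ given the record preceding that slot. Put
$$z_0=h_0,\qquad z_t=f(z_{t-1},x_t'),\qquad U_t=\mathbb E\|z_t-h_t\|^2\ge V_t .$$

Let $\mathcal G$ be generated by $J_t$, the record preceding slot $J_t$, and $z_{t-1}$. Given that record, $J_t$ and $z_{t-1}$ carry no further information about the prefix. Given $\mathcal G$, the vectors $z_t$ and $f(z_{t-1},x_t)$ therefore have the same law, and $z_t$ is independent of $h_t$. Expanding the squares gives
$$U_t=\mathbb E\|f(z_{t-1},x_t)-h_t\|^2+2\,\mathbb E\operatorname{Cov}\big(f(z_{t-1},x_t),h_t\mid\mathcal G\big).\tag{3}$$
The first term is at most $\rho^2U_{t-1}$.

Let $A$ denote a fresh question about $x_t$ together with its answer. By Lemma 2 and Cauchy–Schwarz, the conditional covariance in (3) satisfies
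$$\mathbb E\big[\langle\widehat g(A),h_t-\mathbb E[h_t\mid\mathcal G]\rangle\mid\mathcal G\big]\le a\operatorname{Var}\big(\mathbb E[h_t\mid\mathcal G,A]\mid\mathcal G\big)^{1/2}.$$
Let $r_i$ be the expectation of this last variance given $J_t=i$. It is the mean variance of $h_t$ that a question in slot $i$ would remove. Each slot is used independently with probability $\pi_t/M$, so the law of total variance gives
$$V_t^--V_t=\frac{\pi_t}{M}\sum_{i=1}^Mr_i .$$
Jensen's inequality now yields
$$U_t\le\rho^2U_{t-1}+2a\sqrt{(V_t^--V_t)/\pi_t}.\tag{4}$$

*Step 2: the variance added by one period.* Apply (1) and Minkowski's inequality to two prefixes drawn independently given $\mathcal R_{t-1}$. This gives $\sqrt{2V_t^-}\le\rho\sqrt{2V_{t-1}}+a$, and therefore
$$V_t^-\le\rho^2V_{t-1}+a\rho\sqrt{2V_{t-1}}+a^2/2.\tag{5}$$

*Step 3: a joint potential.* Put
$$\lambda_t=(q\rho^{\tau-t})^{-1/3},\qquad\Phi_t=U_t+\lambda_tV_t .$$
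Then $a\le\lambda_t\le\lambda_{t-1}$ and $a/\pi_t=\lambda_t^3$. By the arithmetic–geometric mean inequality, the last term of (4) is at most $\lambda_t(V_t^--V_t)+a\lambda_t^2$. Combining this with (5),
$$\Phi_t\le\rho^2\Phi_{t-1}+a\rho\lambda_t\sqrt{2V_{t-1}}+\tfrac32a\lambda_t^2 .$$
Moreover, $\lambda_t\sqrt{2V_{t-1}}\le V_{t-1}+\lambda_t^2/2$ and $V_{t-1}\le\Phi_{t-1}$. Since $\rho^2+a\rho=\rho$,
$$\Phi_t\le\rho\Phi_{t-1}+2a\lambda_t^2.\tag{6}$$
As $\Phi_0=0$, we conclude that
$$V_\tau\le\Phi_\tau\le2q^{-2/3}\frac{1-\rho}{1-\rho^{1/3}}\le6q^{-2/3}.\qquad∎$$

### A.3. Proof of Theorem 2

Let $X$ be uniform on $N$ prefixes with pairwise forecast distance at least $\delta$, and use threshold questions. The questions are independent of $X$ and each answer is binary, so $I(X;\mathcal R)\le q$ bits. The same holds for readings when the prefixes are binary.

Markov's inequality gives $\Pr(X'\ne X)\le\mathcal E(q)^2/\delta^2$. Fano's inequality then gives
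$$\mathcal E(q)^2\le\delta^2/2\quad\Longrightarrow\quad\log_2N\le2q+2.\tag{7}$$
Apply Theorem 1 with $q=24^{3/2}(\kappa/\delta)^3$ in general, and with $q=4(\kappa/\delta)^2$ under Assumption 2. ∎

## Appendix B. Proofs for Study 1

### B.1. Proof of Theorem 3

**The library.** By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. Greedy selection therefore gives at least $e^{k/8}\ge2^{k/6}$ words at pairwise distance at least $k/4$. Repeat each word $\tau/k$ times to form a prefix, and append its assigned continuation.

**A linear register.** Put $n=4\tau$ and $\rho_0=1-1/n$. Let $\Pi$ be the cyclic shift on $\mathbb R^k$, and consider
$$\ell_0=0,\qquad\ell_t=\rho_0\Pi\ell_{t-1}+x_te_1/n .$$
Each coordinate of $\ell_t$ is the sum of $\rho_0^{t-s}x_s/n$ over one residue class of $s$ modulo $k$.

Take two library trajectories, a time $\tau\le t<2\tau$, and a residue at which their words differ. The $\tau/k$ prefix differences in that class have a common sign and discount factors at least $\rho_0^{2\tau}\ge1/2$. There are at most $\tau/k$ continuation differences, each of size at most $1/4$. The coordinates thus differ by at least
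$$\frac{\tau}{nk}\Big(\frac12-\frac14\Big)=\frac1{16k}.$$
The two registers are consequently at distance at least $1/(32\sqrt k)$ in $\ell_2$ and $1/64$ in $\ell_1$.

Append a clock coordinate $G\rho_0^t$. Choose $G$ so large that its values at distinct times below $2\tau$ differ by at least one.

**The GRU.** Set all gate weights to zero, and choose the gate biases so that both gates equal $\zeta\in(0,1)$. Take
$$f(h,x)=(1-\zeta)h+\zeta\tanh(W_hx+\zeta U_hh),$$
$$U_h=\rho_0\operatorname{diag}(\Pi,1),\qquad W_h=\varepsilon e_1/n,\qquad h_0=\varepsilon Ge_{k+1}.$$
The cube $\mathcal H=[-1,1]^{k+1}$ is invariant, and it contains $h_0$ for small $\varepsilon$. In both $\ell_1$ and $\ell_2$, inequality (1) holds with
$$\rho=1-\zeta+\zeta^2\rho_0,\qquad L_x=\zeta\varepsilon/n .$$
These are exactly the values of Zhou et al.'s bounds $\overline\rho_{\rm GRU}$ and $\overline L_{x,\rm GRU}$ for this cell. Since $1-\rho\ge\zeta/n$, we have $L_x/(1-\rho)\le\varepsilon$. The memory is at most $5\tau$ once $\zeta\ge4/5$.

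**The head.** As $(\varepsilon,\zeta)\to(0,1)$, induction on $t$ gives $h_t/\varepsilon\to(\ell_t,G\rho_0^t)$ along each library trajectory. Let $\theta=1/(33\sqrt k)$ for $\ell_2$ and $\theta=1/65$ for $\ell_1$. For suitable $\varepsilon$ and $\zeta$, the finitely many library states at times $\tau\le t<2\tau$ are pairwise at least $\varepsilon\theta$ apart.

On these states define $\mu(h)$ to be the next assigned outcome. This function is $\delta/(\varepsilon\theta)$-Lipschitz. By McShane's theorem, a real Lipschitz function on a subset of a metric space extends with the same constant. Extend $\mu$, clip it to $[0,\delta]$, and let the head be the point mass at $\mu(h)$. The forecaster replays the library, and its margin is at most $\delta/\theta$. ∎

### B.2. Proof of Corollary 1

Apply Theorem 3 with $k=\tau$ and $\delta=1/100$. Index $2^b$ of the prefixes by a uniform string $B\in\{0,1\}^b$. Let the continuation be $y_j=\delta B_j$, padded with zeros. Part 2 gives the GRU with zero loss. Without the prefix, the smallest expected CRPS is $\delta/4$.

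Now take a Euclidean forecaster and poll it with threshold questions. Put $\omega_j=\Pr(B_j=1\mid\mathcal R)$. The forecast $F_j(X')$ is independent of $B_j$ given $\mathcal R$, so its expected CRPS is at least
$$\delta\,\mathbb E[\omega_j(1-\omega_j)]=\delta/4-\delta\,\mathbb E(\omega_j-\tfrac12)^2 .$$
The bits $B_j$ are independent, so $\sum_jI(B_j;\mathcal R)\le q$ bits. Pinsker's inequality gives $\sum_j\mathbb E(\omega_j-\frac12)^2\le q(\ln2)/2$.

CRPS is 2-Lipschitz in the forecast with respect to $W_1$. The average loss of the actual forecasts $F_j(X)$ is therefore at least
$$\frac\delta4-\frac{\delta q\ln2}{2b}-2\sqrt{12}\,q^{-1/3}.$$
Take $q=b^{3/4}$. ∎

## Appendix C. Proof of Theorem 4

We first build a time-dependent recursion that is nonexpansive under a common input. We then make it time-homogeneous and poll it. Throughout, $L$ is a sufficiently large even integer and
$$\gamma=31,\qquad\beta=4\gamma,\qquad\alpha=24/L,\qquad k=\lfloor L^2/(4\gamma^2)\rfloor,\qquad\tau=kL.$$

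### C.1. Construction

**Codes.** Let $\mathbb F$ be a finite field of characteristic two with more than $L$ elements. For $0\le j\le k$, let $A_j$ be an $\mathbb F$-vector space of dimension $(L/2)^{k-j}$. Let $C_j\subset A_j^L$ consist of the evaluations, at $L$ fixed distinct nonzero points, of polynomials of degree below $L/2$ with coefficients in $A_j$.

The *secret* $\sigma(w)$ of a word $w$ is the value of its polynomial at zero. Polynomial interpolation gives two facts:

- Distinct words of $C_j$ differ in more than $L/2$ positions.
- Fewer than $L/2$ symbols of a uniform word are jointly independent of its secret, which is uniform.

For $j<k$ we have $|A_j|=|C_{j+1}|$, and we identify these sets. Thus $\sigma$ maps $C_j$ onto $C_{j+1}$. Let $\mathcal O$ be the disjoint union of the alphabets, placed at the vertices of a regular simplex of side one.

**Scores.** Time is divided into $k$ phases of $L$ periods. During phase $j$ the recursion keeps a score $P_w\ge0$ for each $w\in C_{j-1}$. All scores start at zero. The *excess* of a score is $s_w=(P_w-L)_+$.

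When the $i$th symbol $x_i$ of the phase arrives, put $m_w=\mathbf 1\{x_i\ne\sigma(w)_i\}$ and $d_w=\min(s_w,\alpha+m_w)$. Apply the *symbol update*
$$P_w\leftarrow(P_w-d_w-m_w)_+ .$$
The new excess is $(s_w-\alpha-2m_w)_+$. The excess therefore falls by at most $2d_w$, and also by at most $3$.

After the last symbol, let $u_v$ be the Hamming distance from the block just read to $v\in C_j$. With $\Lambda(y)=3\min(y,2L)/L$, apply the *closing update*
$$\bar P_v=\max_{\sigma(w)=v}P_w,\qquad P_v^+=\big(\bar P_v+\gamma-\beta u_v/L-\Lambda(\bar P_v)\big)_+ .$$
The scores $P^+$ begin the next phase.

**Euclidean state.** Take orthonormal vectors $e_{j,i,x}$ indexed by phase, position and symbol. After $i$ symbols of phase $j$, define
$$E_i(w)=\sum_{l>i}e_{j-1,l,w_l}+\sum_{l\le i}e_{j,l,\sigma(w)_l},\qquad Y=\sum_{l\le i}e_{j,l,x_l}.$$
Thus $E_i(w)$ is a sliding window of $L$ predicted symbols, and $Y$ records the symbols read in the current phase. The state is
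$$\Theta=\Big(P,\ \ \frac1L\sum_ws_wE_i(w)+\beta Y,\ \ \sqrt{K(2-i/L)}\,Y\Big),$$
where $K$ is an absolute constant chosen below. The closing update resets $i$ and $Y$ to zero.

### C.2. Lemmas for the Proof of Theorem 4

**Lemma 3.** *For every input history, at most three scores are positive, at most one exceeds $L$, and all are at most $L^2/4$.*

*Proof.* Symbol updates and the merge $P\mapsto\bar P$ preserve these properties, so consider the end of a phase. Call $v$ a *hit* if $u_v<L/4$, and a *miss* otherwise. Each phase has at most one hit.

Trace a positive score backward through maximizing predecessors to the last phase in which its $\bar P$ was zero. Its *age* is the number of phases in this lineage. Along the lineage, a hit adds at most $\gamma$ and a miss subtracts at least $L/4$. In particular, every score is at most $\gamma k\le L^2/4$.

Take two positive scores with ages $A\le A'$, and let the first have $r$ hits. Since $L/4\ge\gamma$, we have $r>A/2$. The lineages are disjoint because $\sigma$ is a function. The second therefore missed in those $r$ phases, and $Lr/4<\gamma A'$.

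It follows that the first score is at most $\gamma r<4\gamma^2k/L\le L$. It also follows that $A<8\gamma A'/L$. Four positive scores would force an age below $(8\gamma/L)^3k<1$, which is impossible. ∎

For two states at the same time, let $\nu$ be the Hamming distance between the symbols they have read in the current phase. Then
$$\|\Theta-\Theta'\|^2=\|P-P'\|^2+\|Z\|^2+2\beta\langle Z,Y-Y'\rangle+2\big(\beta^2+K(2-i/L)\big)\nu,\tag{8}$$
where $Z=L^{-1}\sum_w(s_w-s'_w)E_i(w)$.

**Lemma 4.** *If $K\ge6\beta$, a symbol update with a common symbol does not increase (8).*

*Proof.* The update leaves $\nu$ and $Y-Y'$ unchanged. It also leaves each $\langle E_i(w),Y-Y'\rangle$ unchanged, and this number lies in $[-\nu,\nu]$. Each state has at most one positive excess, which falls by at most $3$. The third term of (8) therefore rises by at most $12\beta\nu/L$, while the fourth falls by $2K\nu/L$.

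It remains to treat the first two terms. Let the two excesses be $s\ge s'$, carried by words $w$ and $w'$. In each coordinate, both score vectors undergo the same 1-Lipschitz map. If $s'=0$ or $w=w'$, then $\|Z\|^2=(s-s')^2/L$, and neither term increases.

Suppose instead that $s'>0$ and $w\ne w'$. Write $d,m$ for the update quantities of $w$ in the first state, and $d',m'$ for those of $w'$ in the second. Since $P'_w\le L$, we have $P_w-P'_w\ge s\ge d$. Subtracting $d$ from $P_w$ lowers the squared difference by at least $ds$. The remaining subtraction of $m$ and the truncation are common to both states. The same argument applies at $w'$, so the first term falls by at least
$$ds+d's'.\tag{9}$$

Put $Q=\langle E_i(w),E_i(w')\rangle/L\in[0,1]$, so that $\|Z\|^2=(s^2+s'^2-2ss'Q)/L$. Mark updated values with tildes. The overlap $Q$ can fall only if the two new predictions differ, and hence $Q-\tilde Q\le(m+m')/L$. The second term thus rises by at most
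$$\frac2L\big(ss'Q-\tilde s\tilde s'\tilde Q\big)\le\frac4L(ds'+d's)+\frac2{L^2}\tilde s\tilde s'(m+m').\tag{10}$$

Since $d'\le\min(s,2)\le2d/\alpha$, the first summand is at most $12ds/(\alpha L)=ds/2$. If $\tilde s\tilde s'>0$, then $m\le d$ and $m'\le d'$. Excesses are at most $L^2/4$, so the second summand is at most $(ds+d's')/2$. Hence (10) is at most (9). ∎

**Lemma 5.** *If $K$ is a sufficiently large absolute constant, the closing update does not increase (8).*

*Proof.* The merge does not increase $\|P-P'\|$. By Lemma 3 it leaves $Z$ unchanged. We may therefore index the scores and excesses by $v\in C_j$. Put
$$\Delta_v=\bar P_v-\bar P_v',\qquad\Gamma_v=s_v-s_v',\qquad\eta_v=\beta(u_v-u'_v)/L .$$
Let $Q(v,v')$ be the fraction of positions at which $v$ and $v'$ agree. The squared distance before the update is at least
$$\sum_v\Big(\Delta_v^2+\frac{\Gamma_v^2}L-2\Gamma_v\eta_v\Big)+\Omega+2K\nu,\qquad\Omega=-\frac2L\sum_{v\ne v'}s_vs'_{v'}Q(v,v').$$
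After the update it equals
$$\sum_v\Big((\Delta_v^+)^2+\frac{(\Gamma_v^+)^2}L\Big)+\Omega^+ .$$

By Lemma 3, at most twelve coordinates contribute. Each merged score moves by at most $C_*=\gamma+\beta+6$. Also $|\eta_v|\le\beta\nu/L\le\beta$, so both $L|\eta_v|$ and $\eta_v^2$ are $O(\nu)$. All implied constants are independent of $K$ and $L$. Define
$$\psi(y)=y\min(y,L/2)/L .$$

Fix a coordinate, drop its subscript, and assume by symmetry that $\Delta\ge0$. Put $\lambda=\Lambda(\bar P)-\Lambda(\bar P')$, so that $0\le\lambda\le\min(\Delta,6)$.

*Case 1: $\bar P'\ge3L/2$.* Both scores stay above $L$. Thus $\Gamma=\Delta$ and $\Gamma^+=\Delta^+=\Delta-\lambda-\eta$. Since $\Delta\le L^2$,
$$(\Delta^+)^2+(\Gamma^+)^2/L\le\Delta^2+\Gamma^2/L-2\Gamma\eta+O(\nu).$$

*Case 2: $\bar P'<3L/2$.* Here $\Delta\lambda\ge3\psi(\Delta)$. We also have $|\Delta^+|\le|\Delta-\lambda-\eta|$ and $0\le\Delta-\Gamma\le L$. Hence
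$$(\Delta^+)^2\le\Delta^2-3\psi(\Delta)-2\Gamma\eta+O(\nu).$$
If $\Delta\le L/2$, then
$$(\Gamma^+)^2\le(\Delta+|\eta|)^2\le L\psi(\Delta)+O(\nu).$$
If $\Delta>L/2$, then for large $L$,
$$(\Gamma^+)^2-\Gamma^2\le4C_*\Delta+4C_*^2\le L\psi(\Delta).$$
In both cases,
$$(\Delta^+)^2+(\Gamma^+)^2/L\le\Delta^2+\Gamma^2/L-2\Gamma\eta-2\psi(\Delta)+O(\nu).$$

Finally, $\Omega^+\le0$, so $\Omega$ can increase only if the states have excesses $s\ge s'>0$ on distinct words $w,w'$. In that event,
$$\Omega^+-\Omega\le\frac2L\big(ss'-(s-C_*)_+(s'-C_*)_+\big)\le\frac2L\min(s^2,2C_*s)\le2\psi(s).$$
Coordinate $w$ falls under Case 2 and has $|\Delta_w|\ge s$, so its decrease covers this increase. Choose $K\ge6\beta$ so large that $2K\nu$ covers the twelve $O(\nu)$ terms. ∎

### C.3. Completion of the Proof

**Assumption 1.** Treat the closing update as part of the last period of each phase. By Lemmas 4 and 5, every period is nonexpansive under a common symbol.

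Now start from one state and apply two different symbols. By Lemma 3, the resulting scores differ by at most $2$ in at most three coordinates. The sums $L^{-1}\sum_ws_wE_i(w)$ differ by at most $2/\sqrt L$, and the vectors $Y$ differ by $\sqrt2$. The states therefore differ by at most an absolute constant $B\ge1$. By Lemma 5 this remains true after a closing update.

Put $\rho=1-1/(2\tau)$. Place the states of all times in one Euclidean space and set
$$h_t=(\rho^t\Theta_t,\ G4^{-t}),\qquad0\le t\le\tau .$$
Choose $G$ so large that the first component always has norm at most a quarter of the second. Send the states of time $\tau$ to the origin, and make the origin absorbing. This defines $f$ on a finite set closed under all outcomes.

For two states of the same time, (1) holds with $L_x=B$. For states of different times, let $g$ be the larger clock value. Their distance is at least $3g/4$. Each image has norm at most $5g/16$, so the images are within $5g/8\le\rho\cdot3g/4$ of each other. Thus (1) holds throughout.

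Fix half of the elements of $A_k=\mathbb F$. Let $b(h)$ be the Euclidean norm of those coordinates of $h$ that hold the scores of words in $C_k$ whose secrets lie in this half. Put $L_P=\kappa(1-\rho)/B$. Let the head place mass $\min(1,L_Pb(h))$ on one fixed outcome and the remaining mass on another. Assumption 1 now holds with margin $\kappa$.

**The prefix.** Draw $w_1$ uniformly from $C_1$, put $w_{j+1}=\sigma(w_j)$, and let $X=w_1w_2\cdots w_k$. Only the scores along this chain ever become positive. In each phase the chain loses at most $\alpha L=24$ through symbol updates and gains at least $\gamma-6=25$ at closing. The final score of $w_k$ is therefore at least $k$.

Consequently, two such prefixes whose final secrets lie in different halves have forecast distance at least
$$L_P\rho^\tau k\ge\frac{\kappa}{4BL}.$$

**The poll.** Take $q=\tau/4$, so that $\pi_t\le1/8$. By the Chernoff bound, the probability that some phase receives at least $L/2$ questions is at most $k(e/4)^{L/2}\le1/2$.

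Condition on any set of questions for which this does not happen. The symbols read from $w_j$ are independent of $\sigma(w_j)$, which determines all later words and the final secret. Applying this for $j=1,\dots,k$ shows that the whole record is independent of $\sigma(w_k)$. The final secrets of $X$ and $X'$ thus lie in different halves with conditional probability $1/2$. Hence
$$\mathcal E(q)\ge\frac{\kappa}{8BL}.$$
Since $q=kL/4$ has order $L^3$, this is at least $c\,\kappa\,q^{-1/3}$ for an absolute constant $c>0$. ∎
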